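\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\allowdisplaybreaks
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sign}{sign}
\newcommand{\E}{\mathop{{}\mathbb E}}
\newcommand{\Prob}{\mathbb P}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Orthonormal Sets Are Distorted Least: A Sharp Converse to the Gordon Bound in Compressive Metric Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The guarantees of Palias and Kab\'an for compressive Mahalanobis metric learning rest on an extension of Gordon's theorem, which bounds the longest vector in a randomly projected set. We determine how far this bound can be improved, even on the most favourable set. Let $G$ be a standard Gaussian matrix with $k$ rows, and let $T$ be any set of unit vectors of Gaussian width $w$. We prove that $\E\sup_{x\in T}\|Gx\|\geq r_+-4$ and $\E\inf_{x\in T}\|Gx\|\leq r_-+3$, where $r_-\leq r_+$ are the positive roots of $r^2-k-k\ln(r^2/k)=w^2$. Orthonormal sets attain both bounds up to an additive constant, and they are extremal in the same sense for every Lipschitz statistic. It follows that the largest factor by which Gordon's upper bound can be lowered tends to $1.139\ldots$ as $k$ grows. On arbitrary domains, a norm-sensitive form of the bound is accurate to the same factor. This estimates the geometric term in the metric learning guarantees for every data support. The main tool is a comparison of Gaussian targets with half-spaces, which allows correlations of either sign and loses only an absolute additive constant.
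\end{abstract}

\section{Introduction}
A Mahalanobis metric compares two instances after a linear map has been applied to both. Learning this map is expensive when there are many features \cite{verma}. In \emph{compressive metric learning}, the data are first sent to $k$ dimensions by a Gaussian random projection, and the metric is learnt there.

Palias and Kab\'an \cite{pk} gave guarantees for this procedure that are free of the ambient dimension. Their starting point \cite[Lemma 4]{pk} is a form of the inequalities of Chevet and Gordon \cite{chevet,gordon}. If $G\in\mathbb R^{k\times d}$ has i.i.d.\ $\mathcal N(0,1)$ entries, and $T\subset\mathbb R^d$ has Gaussian width $\omega(T)$ and radius $b=\sup_{x\in T}\|x\|$, then
\begin{equation}\label{eq:gordon}
\E\sup_{x\in T}\|Gx\|\leq b\,a(k)+\omega(T),
\end{equation}
where $a(k)\leq\sqrt k$ is the mean norm of a standard Gaussian vector in $\mathbb R^k$. Applied to the differences of points of the data support $\mathcal X$, this produces the factor $(1+\sqrt{s(\mathcal X)/k})^2$ in both of their error bounds, up to a confidence term. Here $s(\mathcal X)$ is the stable dimension.

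Some sets attain \eqref{eq:gordon} asymptotically. However, a bound that is meant to adapt to the data should also be judged on the other sets. Could a set of the same width be distorted much less, so that a much smaller $k$ would do? An answer requires a lower bound that holds for \emph{every} set, together with the sets that attain it. We provide both.

\subsection{Our contributions}
All of the following bounds are non-asymptotic, with explicit constants.
\begin{itemize}
\item Among sets of unit vectors of a given width, orthonormal sets minimise $\E\sup_xf(Gx)$ for every $1$-Lipschitz $f$, up to an additive $7/2$ (Theorem \ref{th:lipschitz}). This covers every fixed Mahalanobis norm on the compressed space.
\item For the Euclidean norm we obtain a converse to both halves of Gordon's theorem (Theorem \ref{th:converse}). We then find the whole range of the left side of \eqref{eq:gordon} on spheres, for every $k$ and every width, up to an additive constant (Theorem \ref{th:range}).
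\item On an arbitrary domain, the left side of \eqref{eq:gordon} is determined by a supremum involving one Gaussian vector, up to the optimal factor $\kappa=1.139\ldots$ and an additive $4b$ (Theorem \ref{th:domain}).
\item For each data support, we deduce a two-sided estimate of the geometric factor in \cite{pk}, and a lower bound on the worst-case excess empirical error of all compressed metrics (Theorems \ref{th:factor} and \ref{th:excess}).
\end{itemize}
These results come from one inequality, Theorem \ref{th:comparison}. It says that a projected set comes as close to arbitrary targets as it does to parallel half-spaces of the same probabilities, up to $2.16\,b$ in expectation. The loss does not depend on $k$, on $d$, on the number of points or on the probabilities.

\subsection{Related work}
The standard lower bound for the left side of \eqref{eq:gordon} is $\max\{b\,a(k),\omega(T)\}$, obtained from one point of $T$ and one row of $G$. See \cite[Section 7.7]{vershynin} for estimates of this kind, and \cite[Proposition 1.2]{mourtada} for a recent account. It matches \eqref{eq:gordon} within a factor $2$, but it detects no distortion when $\omega(T)\leq b\,a(k)$, which is the regime in which projections are used. Gordon's bound on the \emph{smallest} norm is known to be tight under convexity assumptions; see \cite{toh}, which builds on work of Stojnic. Lower bounds for dimensionality reduction, such as \cite{ln}, concern specially constructed sets. For the full sphere, Montanari and Zhou \cite{mz} find exceptional projections by a second moment method. The function $r^2-k-k\ln(r^2/k)$ is familiar from the union bound for finite sets \cite{dg}, where it limits the distortion from above.

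The closest predecessor of our comparison is due to Neeman \cite{neeman}, who extended results of Borell \cite{borell} and of Isaksson and Mossel \cite{im}. If all inner products $x_i^\top x_j$ are \emph{non-negative}, he shows that parallel half-spaces maximise $\Prob(Gx_i\in A_i\text{ for all }i)$ among sets of given measures. For such configurations, a bound like Theorem \ref{th:lipschitz} follows from his theorem. Sets of differences are symmetric, so they violate this hypothesis. Passing to a subset does not help: unit vectors with non-negative inner products form a set of diameter at most $\sqrt2$, which has at most $1/\sqrt2$ times the width of the sphere. In spin glass theory, negative overlaps are removed asymptotically by Talagrand's positivity principle \cite{panchenko}. We take a different route, which gives a bounded error.

Our proof follows the Gaussian quantile of a conditional probability along a Brownian motion, an idea taken from \cite{bl,bm,eldan}. The new ingredient is a soft minimum adapted to the Gram matrix $C$ of the points. Its analysis uses an affine variant of Fiedler's inequality $C\circ C^{-1}\succeq I$ for the entrywise product \cite{fiedler}.

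\section{Theoretical results}
\textbf{Notation}: Throughout, $G\in\mathbb R^{k\times d}$ has i.i.d.\ $\mathcal N(0,1)$ entries, and $R:=G/\sqrt k$. The variables $g\in\mathbb R^d$, $z_k\in\mathbb R^k$ and $\zeta\in\mathbb R$ are standard Gaussian, independent of each other and of $G$, and $\Phi$ is the distribution function of $\zeta$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\mathcal S^{d-1}$ for the unit sphere of $\mathbb R^d$, $e_i$ for the standard basis vectors, and $t_+:=\max\{t,0\}$.

We use two standard facts \cite{ledoux}. If $Y$ is an $L$-Lipschitz function of a standard Gaussian vector, then
\begin{equation}\label{eq:conc}
\operatorname{Var}Y\leq L^2\qquad\text{and}\qquad\Prob(Y-\E Y\geq t)\leq e^{-t^2/2L^2}\quad(t\geq0).
\end{equation}
The first of these gives
\begin{equation}\label{eq:half}
\E(Y-\E Y)_+=\E(\E Y-Y)_+\leq L/2.
\end{equation}

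\begin{definition}[{\cite[Sections 7.5 and 7.6]{vershynin}}]
The \emph{Gaussian width} of a bounded set $T$ is $\omega(T):=\E\sup_{x\in T}g^\top x$. If $\diam(T)>0$, its \emph{stable dimension} is $s(T):=\E\sup_{x\in T-T}(g^\top x)^2/\diam(T)^2$.
\end{definition}

All our lower bounds derive from the following comparison. Set $\gamma:=1+2/\sqrt3<2.16$.

\begin{theorem}[Comparison with half-spaces]\label{th:comparison}
Let $x_1,\ldots,x_N\in\mathbb R^d$ satisfy $0<\|x_i\|\leq b$. Let $A_i\subset\mathbb R^k$ be Borel sets and $c_i$ be real numbers with $\Prob(Gx_i\in A_i)\geq\Prob(g^\top x_i\geq c_i)$ for all $i$. Then
\begin{equation}\label{eq:comparison}
\E\min_i\dist(Gx_i,A_i)\leq\E\min_i(c_i-g^\top x_i)_++\gamma b.
\end{equation}
\end{theorem}

Some additive term is necessary. For $k=d=1$, $x_1=-x_2=1$, $A_1=-A_2=[0,\infty)$ and $c_1=c_2=0$, the two expectations are $1/\sqrt{2\pi}$ and $0$.

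The proof needs two lemmas. The first is a known smoothing estimate.

\begin{lemma}[Bakry and Ledoux \cite{bl}]\label{th:bl}
Let $A\subset\mathbb R^k$ be a Borel set with $0<\Prob(z_k\in A)<1$, and let $\sigma>0$. Then $v\mapsto\sigma\Phi^{-1}(\Prob(v+\sigma z_k\in A))$ is $1$-Lipschitz.
\end{lemma}

The second constructs the soft minimum. Fix a positive definite $C\in\mathbb R^{N\times N}$ with all $C_{ii}\leq1$. For $F:\mathbb R^N\to\mathbb R$ and vectors $u_1,\ldots,u_N\in\mathbb R^k$, put
\begin{equation}
\mathcal Q_uF:=\sum_{i,j}C_{ij}\,(u_i^\top u_j-\|u_i\|^2)\,\partial_{ij}F.
\end{equation}

\begin{lemma}\label{th:soft}
There is a function $F:\mathbb R^N\to\mathbb R$, whose gradient is bounded and Lipschitz, such that
\begin{enumerate}
\item[(a)] $(\min_iy_i)_+-\gamma/2\leq F(y)\leq(\min_iy_i)_+$ for all $y$;
\item[(b)] $y_i\,\partial_iF(y)\geq0$ for all $y$ and $i$;
\item[(c)] for almost every $y$, we have $\mathcal Q_uF(y)\leq\gamma$ whenever $\max_i\|u_i\|\leq1$.
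\end{enumerate}
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: a regularised minimum.} Let $\Delta$ be the probability simplex in $\mathbb R^N$. For $\lambda>0$, define
\begin{equation}
V_\lambda(y):=\min_{\theta\in\Delta}\Big\{\theta^\top y+\frac\lambda2(\theta^\top C\theta-1)\Big\}.
\end{equation}
As $0\leq\theta^\top C\theta\leq1$ on $\Delta$, we have $\min_iy_i-\lambda/2\leq V_\lambda(y)\leq\min_iy_i$. Let $\theta(y)$ be the minimiser for $\lambda=1$. It is the projection of $-C^{-1}y$ onto $\Delta$ in the inner product given by $C$, so it is Lipschitz in $y$. For general $\lambda$ the unique minimiser is $\theta(y/\lambda)$, and hence $\nabla V_\lambda(y)=\theta(y/\lambda)$.

We average over $\lambda$ with the probability density $2\lambda/3$ on $[0,\sqrt3]$:
\begin{equation}
U(y):=\frac23\int_0^{\sqrt3}\lambda V_\lambda(y)\,d\lambda,\qquad\nabla U(y)=\frac23\int_0^{\sqrt3}\lambda\,\theta(y/\lambda)\,d\lambda\in\Delta.
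\end{equation}
The maps $y\mapsto\lambda\theta(y/\lambda)$ share one Lipschitz constant, so $\nabla U$ is Lipschitz. Moreover,
\begin{equation}\label{eq:U}
\min_iy_i-1/\sqrt3\leq U(y)\leq\min_iy_i.
\end{equation}

\emph{Step 2: an inequality on each face.} Fix a non-empty $I\subset\{1,\ldots,N\}$. Let $E_I$ be the space of vectors supported on $I$ whose coordinates sum to $0$. Among vectors supported on $I$ whose coordinates sum to $1$, let $\eta$ minimise $\eta^\top C\eta$. Its coordinates may be negative. On the same affine space, the minimiser of $\theta^\top y+\frac12\theta^\top C\theta$ is
\begin{equation}\label{eq:affine}
\eta-By,\qquad B:=E(E^\top CE)^{-1}E^\top,
\end{equation}
where the columns of $E$ form a basis of $E_I$, and $B:=0$ if $|I|=1$. We claim that
\begin{equation}\label{eq:fiedler}
\sum_{i,j}B_{ij}C_{ij}\,(\|u_i\|^2-u_i^\top u_j)\leq\sum_i\eta_i\|u_i\|^2.
\end{equation}

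Both sides are sums over the $k$ coordinates, so we may take the $u_i$ to be scalars. The matrix $P:=BC$ is the $C$-orthogonal projection onto $E_I$, and $\eta$ is $C$-orthogonal to $E_I$. For $j\in I$ we have $e_j-\eta\in E_I$, so $Pe_j=e_j-\eta$. Thus $P_{ij}=\delta_{ij}-\eta_i$ for $i,j\in I$, and the rows of $P$ outside $I$ vanish. In particular,
\begin{equation}\label{eq:first}
\sum_{i,j}B_{ij}C_{ij}u_i^2=\sum_iP_{ii}u_i^2=\sum_{i\in I}(1-\eta_i)u_i^2.
\end{equation}
Let $D$ be the diagonal matrix with entries $u_i$, and let $K:=C^{1/2}DBC^{1/2}$. Using $BCB=B$, and the inequality $\|K\|_F^2\geq\tr(K^2)$, which holds for all real square matrices, we get
\begin{align}
\sum_{i,j}B_{ij}C_{ij}u_iu_j&=\tr(BDCD)=\|K\|_F^2\geq\tr(K^2)=\tr(DPDP)\nonumber\\
&=\sum_{i\in I}(1-2\eta_i)u_i^2+\Big(\sum_i\eta_iu_i\Big)^2.\label{eq:second}
\end{align}
Subtracting \eqref{eq:second} from \eqref{eq:first} proves \eqref{eq:fiedler}.

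\emph{Step 3: the errors telescope.} The right side of \eqref{eq:fiedler} can be very large, but it is a derivative in $\lambda$. The point $\theta(y)$ lies in the relative interior of a face of $\Delta$, so it equals \eqref{eq:affine} with $I$ its support. Hence $\theta$ is a continuous selection from finitely many affine maps. Let $\mathcal Z$ be the set where two distinct ones agree, which is a finite union of proper affine subspaces. Near each point outside $\mathcal Z$, the function $\theta$ coincides with a single one of these maps.

Fix $y\notin\mathcal Z$. The line through $0$ and $y$ lies in none of these subspaces, so $y/\lambda\in\mathcal Z$ for only finitely many $\lambda$. For every other $\lambda$, let $(\eta^\lambda,B^\lambda)$ describe the affine map near $y/\lambda$. Then $\lambda\theta(y/\lambda)$ has Jacobian $-B^\lambda$ in $y$, and derivative $\eta^\lambda$ in $\lambda$. By dominated convergence, $\nabla^2U(y)=-\frac23\int_0^{\sqrt3}B^\lambda d\lambda$. So \eqref{eq:fiedler} gives, when all $\|u_i\|\leq1$,
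\begin{equation}\label{eq:telescope}
\mathcal Q_uU(y)\leq\frac23\sum_i\|u_i\|^2\int_0^{\sqrt3}\eta_i^\lambda\,d\lambda=\frac23\sum_i\|u_i\|^2\sqrt3\,\theta_i(y/\sqrt3)\leq\frac2{\sqrt3}.
\end{equation}

\emph{Step 4: the positive part.} Let $\varphi(t):=\int_0^t\min\{1,v_+\}\,dv$ and $F:=\varphi\circ U$. Its gradient $\varphi'(U)\nabla U$ is bounded and Lipschitz. Since $t_+-1/2\leq\varphi(t)\leq t_+$, part (a) follows from \eqref{eq:U}. Next, $\partial_iF\geq0$, and $\partial_iF(y)>0$ forces $y_i\geq U(y)>0$. This is (b).

For (c), the sets $\{U=0\}$ and $\{U=1\}$ are null, because adding $t$ to all coordinates adds $t$ to $U$. Outside these sets and $\mathcal Z$, write $p:=\nabla U(y)\in\Delta$. Then
\begin{equation}
\mathcal Q_uF=\varphi'(U)\,\mathcal Q_uU-\frac{\varphi''(U)}2\sum_{i,j}C_{ij}p_ip_j\|u_i-u_j\|^2\leq\frac2{\sqrt3}+1.
\end{equation}
Here we used \eqref{eq:telescope}, the bounds $\varphi',\varphi''\in[0,1]$ and $|C_{ij}|\leq1$, and $\frac12\sum_{i,j}p_ip_j\|u_i-u_j\|^2\leq\sum_ip_i\|u_i\|^2\leq1$.
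\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:comparison}]
By scaling, let $b=1$, and write $b_i:=\|x_i\|$. Shrinking $A_i$ can only increase the left side of \eqref{eq:comparison}, so we may assume $\Prob(Gx_i\in A_i)=\Phi(-c_i/b_i)$. We may also assume that the $x_i$ are linearly independent. Indeed, the vectors $(\sqrt{1-\delta^2}\,x_i,\delta b_ie_i)\in\mathbb R^{d+N}$ are linearly independent and have the same norms, and both sides of \eqref{eq:comparison} are continuous as $\delta\to0$. Let $C$ be the Gram matrix of the $x_i$, let $F$ be given by Lemma \ref{th:soft}, and let $\xi:=(g^\top x_i)_{i\leq N}\sim\mathcal N(0,C)$.

Let $(W_t)_{t\leq1}$ be a $k\times d$ matrix of independent standard Brownian motions, independent of $g$, with $W_1=G$. For $t<1$, put $\tau:=1-t$ and
\begin{equation}
h_i(t,v):=-b_i\sqrt\tau\,\Phi^{-1}\big(\Prob(v+b_i\sqrt\tau z_k\in A_i)\big).
\end{equation}
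This function is smooth, $h_i(0,0)=c_i$, and $\|\nabla h_i\|\leq1$ by Lemma \ref{th:bl}. The probability $\Phi(-h_i/(b_i\sqrt\tau))$ is annihilated by the operator $\partial_t+\frac{b_i^2}2\tr\nabla^2$. By the chain rule, this means
\begin{equation}
\partial_th_i+\frac{b_i^2}2\tr\nabla^2h_i=-\frac{1-\|\nabla h_i\|^2}{2\tau}\,h_i.
\end{equation}
Set $H_i(t):=h_i(t,W_tx_i)$ and $u_i(t):=\nabla h_i(t,W_tx_i)$. It\^o's formula gives
\begin{equation}
dH_i=u_i^\top(dW_t)x_i-\frac{1-\|u_i\|^2}{2\tau}H_i\,dt,\qquad d\langle H_i,H_j\rangle=C_{ij}\,u_i^\top u_j\,dt.
\end{equation}

Define $\Psi(t,y):=\E_\xi F(y-\sqrt\tau\xi)$. Since $C$ is non-singular, $\Psi$ is smooth for $t<1$, and its first two derivatives in $y$ are the averages of those of $F$. Write $Z:=H(t)-\sqrt\tau\xi$. By It\^o's formula again, the drift of $\Psi(t,H(t))$ is
\begin{equation}
\E_\xi\bigg[\sum_i\Big(\frac{\xi_i}{2\sqrt\tau}-\frac{1-\|u_i\|^2}{2\tau}H_i\Big)\partial_iF(Z)+\frac12\sum_{i,j}C_{ij}\,u_i^\top u_j\,\partial_{ij}F(Z)\bigg].
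\end{equation}
After substituting $H_i=Z_i+\sqrt\tau\xi_i$, the coefficient of $\partial_iF(Z)$ becomes
\begin{equation}
\frac{\|u_i\|^2}{2\sqrt\tau}\,\xi_i-\frac{1-\|u_i\|^2}{2\tau}\,Z_i.
\end{equation}
Gaussian integration by parts gives $\E_\xi\xi_i\partial_iF(Z)=-\sqrt\tau\sum_jC_{ij}\E_\xi\partial_{ij}F(Z)$. The $u_i$ do not depend on $\xi$, so the drift equals
\begin{equation}
\frac12\E_\xi\mathcal Q_uF(Z)-\sum_i\frac{1-\|u_i\|^2}{2\tau}\E_\xi Z_i\partial_iF(Z).
\end{equation}
By Lemma \ref{th:soft}(b) and (c), this is at most $\gamma/2$. The martingale part has a bounded integrand. Using the upper bound in (a), we conclude that for all $t<1$,
\begin{equation}\label{eq:before}
\E F(H(t)-\sqrt\tau\xi)\leq\E F(c-\xi)+\gamma/2\leq\E\min_i(c_i-\xi_i)_++\gamma/2.
\end{equation}

Finally, let $t\to1$. Suppose that $\dist(Gx_i,A_i)>\delta>0$. Then $\dist(W_tx_i,A_i)\geq\delta$ for $t$ close to $1$, and so
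\begin{equation}
H_i(t)\geq-b_i\sqrt\tau\,\Phi^{-1}\big(\Prob(b_i\sqrt\tau\|z_k\|\geq\delta)\big).
\end{equation}
The right side tends to $\delta$, because $\ln\Prob(\|z_k\|\geq v)$ and $\ln\Phi(-v)$ are both asymptotic to $-v^2/2$. Therefore $\liminf_{t\to1}H_i(t)_+\geq\dist(Gx_i,A_i)$ almost surely. By the lower bound in (a) and Fatou's lemma, the lower limit of the left side of \eqref{eq:before} is at least $\E\min_i\dist(Gx_i,A_i)-\gamma/2$. This proves \eqref{eq:comparison}.
\end{IEEEproof}

We shall use the comparison in the following form.

\begin{lemma}\label{th:level}
Let $T\subset\mathbb R^d\setminus\{0\}$ be finite with radius $b$, let $f:\mathbb R^k\to\mathbb R$ be $1$-Lipschitz, and let $t\in\mathbb R$. Suppose that numbers $(c_x)_{x\in T}$ satisfy $\Prob(f(Gx)\geq t)\geq\Prob(g^\top x\geq c_x)$ for all $x$, and $\E\max_x(g^\top x-c_x)=0$. Then $\E\max_xf(Gx)\geq t-3b$.
\end{lemma}
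\begin{IEEEproof}
With $A:=\{f\geq t\}$, we have $\max_xf(Gx)\geq t-\min_x\dist(Gx,A)$. The variable $Y:=\max_x(g^\top x-c_x)$ is centred and $b$-Lipschitz in $g$. By \eqref{eq:half}, $\E\min_x(c_x-g^\top x)_+=\E(-Y)_+\leq b/2$. Apply Theorem \ref{th:comparison}, and note that $\gamma+1/2<3$.
\end{IEEEproof}

The bounds below are continuous in $T$ for the Hausdorff distance. It therefore suffices to prove them for finite sets that avoid the origin.

For a $1$-Lipschitz $f$, let $Q_f(w):=\inf\{t:\Prob(f(z_k)\leq t)\geq\Phi(w)\}$. This function is non-decreasing, and $Q_f(\zeta)$ has the law of $f(z_k)$. It is also $1$-Lipschitz, since the Gaussian isoperimetric inequality \cite{ledoux} gives $\Prob(f(z_k)\leq Q_f(w)+\delta)\geq\Phi(w+\delta)$ for $\delta\geq0$.

\begin{theorem}[Orthonormal sets are extremal]\label{th:lipschitz}
Let $f:\mathbb R^k\to\mathbb R$ be $1$-Lipschitz. Every non-empty $T\subset\mathcal S^{d-1}$ satisfies
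\begin{equation}
\E\sup_{x\in T}f(Gx)\geq Q_f(\omega(T))-3.
\end{equation}
If $T$ is orthonormal, then the left side is at most $Q_f(\omega(T))+1/2$.
\end{theorem}
\begin{IEEEproof}
Let $w:=\omega(T)$. For a unit vector $x$, we have $\Prob(f(Gx)\geq Q_f(w))\geq\Prob(\zeta\geq w)$. So Lemma \ref{th:level} applies with $t=Q_f(w)$ and all $c_x=w$.

If $T$ is orthonormal, the vectors $Gx$ are independent, and so are the variables $g^\top x$. Thus $\max_xf(Gx)$ has the law of $Q_f(Y)$, where $Y:=\max_xg^\top x$. Now use $Q_f(Y)\leq Q_f(w)+(Y-w)_+$ and \eqref{eq:half}.
\end{IEEEproof}

In other words, a set that is at least as wide as $N$ orthonormal vectors reaches values of $f$ as large as $N$ independent Gaussian samples do, up to $7/2$. To make this explicit for the norm, we introduce one function and one constant.

\begin{definition}
For $v\in\mathbb R$, let $r(v)>0$ be the solution of
\begin{equation}
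r^2-1-2\ln r=v^2,\qquad\sign(r-1)=\sign(v).
\end{equation}
Put $r_k(w):=\sqrt k\,r(w/\sqrt k)$ and $\kappa:=\sup_v(1+v)/r(v)$.
\end{definition}

Normal approximations of the next kind go back to Wallace \cite{wallace}; see also \cite{harremoes}. We include a proof of the version we need.

\begin{lemma}\label{th:chi}
The function $r$ is increasing, convex and $1$-Lipschitz, with $r(0)=1$ and $r'(0)=1/\sqrt2$. We have $\kappa=(1+v_*)e^{-v_*/2}=1.139\ldots$, where $v_*=1.793\ldots$ is the positive root of $e^v=1+v+v^2$. Finally, for all $k\geq1$ and $w\in\mathbb R$,
\begin{equation}\label{eq:chi}
r_k(w)-1\leq Q_{\|\cdot\|}(w)\leq r_k(w).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $J(t):=\int_0^1p\,(1-p+pt)^{-1}dp$, so that $t-1-\ln t=(t-1)^2J(t)$. Then $v=(r^2-1)\sqrt{J(r^2)}$, and implicit differentiation gives $r'=r\sqrt{J(r^2)}$. The function $J$ decreases, $J(1)=1/2$, and $tJ(t)$ increases to $1$. This proves the first sentence of the lemma, and shows that $r'/r$ decreases.

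The ratio $(1+v)/r(v)$ is at most $1$ for $v\leq0$, exceeds $1$ for $v>0$, and tends to $1$ as $v\to\infty$. At its maximum, $r=(1+v)r'=(1+v)vr/(r^2-1)$. Hence $r^2=1+v+v^2$, and then $v=2\ln r$. This identifies $\kappa$.

The density of $\|z_k\|$ is proportional to $y^{k-1}e^{-y^2/2}$. If $y=r_m(w)$, then $y^me^{-y^2/2}$ is proportional to $e^{-w^2/2}$. So the density of $r_m^{-1}(\|z_k\|)$ with respect to the law of $\zeta$ is proportional to $r_m^{k-1-m}r_m'$. For $m=k$ this is decreasing, so the variable is stochastically smaller than $\zeta$, and $Q_{\|\cdot\|}\leq r_k$. For $m=k-1\geq1$ it is increasing, so $Q_{\|\cdot\|}\geq r_{k-1}$. The derivative of $\sigma r(w/\sigma)$ in $\sigma$ is $r(v)-vr'(v)$ at $v=w/\sigma$, which is at most $r(0)=1$ by convexity. Hence $r_{k-1}\geq r_k-1$. For $k=1$, use $Q_{\|\cdot\|}(w)\geq w_+\geq r(w)-1$.
\end{IEEEproof}

\begin{theorem}[Converse to Gordon's theorem]\label{th:converse}
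For every non-empty $T\subset\mathcal S^{d-1}$, with $w:=\omega(T)$,
\begin{equation}
\E\sup_{x\in T}\|Gx\|\geq r_k(w)-4\qquad\text{and}\qquad\E\inf_{x\in T}\|Gx\|\leq r_k(-w)+3.
\end{equation}
If $T$ is orthonormal, the first expectation is at most $r_k(w)+1/2$, and the second is at least $r_k(-w)-3/2$.
\end{theorem}
\begin{IEEEproof}
Apply Theorem \ref{th:lipschitz} to $f=\|\cdot\|$ and $f=-\|\cdot\|$. Then use \eqref{eq:chi} and $Q_{-\|\cdot\|}(w)=-Q_{\|\cdot\|}(-w)$.
\end{IEEEproof}

\begin{remark}
By \eqref{eq:gordon}, a projection dimension $k\geq w^2/\delta^2$ ensures $\E\sup_{x\in T}\|Rx\|\leq1+\delta$. Since $r_k(w)\geq\sqrt k+w/\sqrt2$, Theorem \ref{th:converse} shows that $k\geq(w-6)_+^2/(2\delta^2)$ is necessary, whatever the set. For large $w$, no further structure in a set of unit vectors can save more than about half of the dimensions.
\end{remark}

We now allow arbitrary domains, as in \cite[Lemma 4]{pk}. Here \eqref{eq:gordon} has a second source of slack, because the radius and the width may come from different parts of $T$. This slack is removed by keeping both terms inside one supremum:
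\begin{equation}
\Lambda_k(T):=\E\sup_{x\in T}\big(\sqrt k\,\|x\|+g^\top x\big)\leq b\sqrt k+\omega(T).
\end{equation}
The upper bound below is the usual Gaussian comparison. The lower bound shows how little is left to gain after it.

\begin{theorem}[Arbitrary domains]\label{th:domain}
For every non-empty $T\subset\mathbb R^d$ of radius $b<\infty$,
\begin{equation}
\max\Big\{\frac{\Lambda_k(T)}\kappa,\frac{\Lambda_{2k}(T)}{\sqrt2}\Big\}-4b\leq\E\sup_{x\in T}\|Gx\|\leq\Lambda_k(T)+\frac b2.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Suppose that $r(v)\geq\alpha+\beta v$ for all $v$, where $\beta>0$. By \eqref{eq:chi}, $\|Gx\|$ stochastically dominates $m_x+\beta g^\top x$, where $m_x:=(\alpha\sqrt k-1)\|x\|$. Lemma \ref{th:level}, with $t:=\E\max_x(m_x+\beta g^\top x)$ and $c_x:=(t-m_x)/\beta$, yields
\begin{equation}
\E\max_x\|Gx\|\geq t-3b\geq\E\max_x\big(\alpha\sqrt k\,\|x\|+\beta g^\top x\big)-4b.
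\end{equation}
We may take $\alpha=\beta=1/\kappa$ by the definition of $\kappa$. We may also take $(\alpha,\beta)=(1,1/\sqrt2)$, the tangent of $r$ at $0$. These choices give the lower bound.

For the upper bound, consider the processes $u^\top Gx+\|x\|\zeta$ and $\|x\|u^\top z_k+g^\top x$, indexed by $(u,x)\in\mathcal S^{k-1}\times T$. Their variances agree, and the covariance of the first exceeds that of the second by $(1-u^\top u')(\|x\|\|x'\|-x^\top x')\geq0$. By Slepian's inequality \cite[Section 7.2]{vershynin}, the first has the smaller expected supremum. Removing $\zeta$ by Jensen's inequality, we obtain
\begin{equation}
\E\sup_x\|Gx\|\leq\E\sup_x\big(\|x\|\|z_k\|+g^\top x\big)\leq\Lambda_k(T)+b\E(\|z_k\|-\sqrt k)_+.
\end{equation}
The last expectation is at most $1/2$, by \eqref{eq:half}.
\end{IEEEproof}

We turn to the learning problem of \cite{pk}. Let the support $\mathcal X\subset\mathbb R^d$ be compact, with positive diameter. The ambient class $\mathcal M$ and the compressed class $\mathcal M_k$ consist of the $d\times d$ and $k\times k$ matrices whose largest singular value is $1/\diam(\mathcal X)$. They assign to a pair $x,x'$ the squared distances $\|M_0(x-x')\|^2$ and $\|MR(x-x')\|^2$, respectively. Given positive parameters $\rho,l,u$, a pair at squared distance $t$ has loss $\min\{1,\rho(t-u)_+\}$ if its labels agree, and $\min\{1,\rho(l-t)_+\}$ otherwise. The empirical error is the mean loss over $n$ training pairs.

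In the proofs of \cite[Theorems 6 and 9]{pk}, the projection enters through the square of
\begin{equation}
\Gamma:=\sup_{M\in\mathcal M_k}\sup_{x,x'\in\mathcal X}\|MR(x-x')\|=\frac{\diam(R\mathcal X)}{\diam(\mathcal X)},
\end{equation}
and $\Gamma$ is bounded there by $1+\sqrt{s(\mathcal X)/k}$ plus a confidence term. Put
\begin{equation}
\bar\Lambda_k:=\frac{\Lambda_k(\mathcal X-\mathcal X)}{\sqrt k\,\diam(\mathcal X)}\leq1+\sqrt{\frac{s(\mathcal X)}k}.
\end{equation}

\begin{theorem}[The geometric factor]\label{th:factor}
For every such $\mathcal X$ and every $0<\epsilon<1$, with probability at least $1-\epsilon$,
\begin{equation}
\max\{\bar\Lambda_k/\kappa,\bar\Lambda_{2k}\}-\delta\leq\Gamma\leq\bar\Lambda_k+\delta,\qquad\delta:=\frac{4+\sqrt{2\ln(2/\epsilon)}}{\sqrt k}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Apply Theorem \ref{th:domain} to $T=\mathcal X-\mathcal X$, whose radius is $\diam(\mathcal X)$. Then apply \eqref{eq:conc} to $\pm\Gamma$, which are $k^{-1/2}$-Lipschitz functions of $G$.
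\end{IEEEproof}

So $\bar\Lambda_k+\delta$ can serve as the bound on $\Gamma$ in both guarantees of \cite{pk}. Up to terms of order $\delta$, no estimate of $\Gamma$ can improve on it by more than the factor $\kappa$, on any support.

A learnt metric may shrink a distance that the projection has stretched. Within $\mathcal M_k$, it cannot restore one that has been contracted. The second half of Theorem \ref{th:converse} therefore limits every learner.

\begin{theorem}[Unavoidable excess empirical error]\label{th:excess}
Suppose that
\begin{equation}
T_l:=\{y\in\mathcal S^{d-1}:\sqrt l\,\diam(\mathcal X)\,y\in\mathcal X-\mathcal X\}
\end{equation}
is non-empty, and let $w:=\omega(T_l)$ and $0<\epsilon<1$. With probability at least $1-\epsilon$, for every $n$ there is a training set of $n$ pairs on which some $M_0\in\mathcal M$ has zero empirical error, while every $M\in\mathcal M_k$ has empirical error at least
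\begin{equation}\label{eq:excess}
\min\bigg\{1,\ \rho l\Big(1-\frac1k\Big(r_k(-w)+3+\sqrt{2\ln(1/\epsilon)}\Big)^2\Big)_+\bigg\}.
\end{equation}
If $\mathcal X$ is convex and $l\leq1/4$, then $T_l$ is non-empty and $w\geq\sqrt{s(\mathcal X)}-2$.
\end{theorem}
\begin{IEEEproof}
Rescale so that $\diam(\mathcal X)=1$. By Theorem \ref{th:converse}, \eqref{eq:conc} and compactness, with probability at least $1-\epsilon$ some $y\in T_l$ has $\|Gy\|\leq r_k(-w)+3+\sqrt{2\ln(1/\epsilon)}$. Take $n$ copies of a pair with different labels and $x-x'=\sqrt l\,y$. The identity matrix has zero loss on it. Every $M\in\mathcal M_k$ has $\|MR(x-x')\|^2\leq l\|Gy\|^2/k$, which gives \eqref{eq:excess}.

If $\mathcal X$ is convex, then $\mathcal K:=\mathcal X-\mathcal X$ is convex and symmetric, and it contains a unit vector $e$. Given $x\in\mathcal K$, choose $\sigma\in\{\pm1\}$ with $\sigma e^\top x\geq0$. Since $\|x\|\leq1\leq\|x+\sigma e\|$, some $t\in[0,1]$ makes $y:=x+t\sigma e$ a unit vector. As $\sqrt l\,(1+t)\leq1$, we have $\sqrt l\,y\in\mathcal K$, so $y\in T_l$. Thus $w\geq\omega(\mathcal K)-\E|g^\top e|\geq\omega(\mathcal K)-1$. By symmetry of $\mathcal K$ and \eqref{eq:conc}, $s(\mathcal X)\leq\omega(\mathcal K)^2+1$, which completes the proof.
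\end{IEEEproof}

\begin{remark}
Fix $\rho$, $\epsilon$ and $l\leq1/4$, and let $s(\mathcal X)\to\infty$ with $s(\mathcal X)/k\to0$. For every convex support, \eqref{eq:excess} is then at least $(\sqrt2-o(1))\rho l\sqrt{s(\mathcal X)/k}$. The training set depends on $R$. The theorem therefore limits guarantees that hold for all training sets at once, which is what the proof of \cite[Theorem 9]{pk} provides. Neither it nor Theorem \ref{th:factor} is a lower bound on the error for an i.i.d.\ sample.
\end{remark}

In summary, the width of a set forces distortion as well as limiting it. We next show that the remaining gap between the two bounds is filled by actual sets.

\section{Extremal examples}
Since our claims concern all sets, we test them on explicit families rather than by simulation.

\subsection{Sets of unit vectors}
\begin{theorem}[The full range]\label{th:range}
Fix $k\geq1$ and $w\geq0$. Let $\mathcal I$ be the set of values of $\E\sup_{x\in T}\|Gx\|$, over all $d$ and all $T\subset\mathcal S^{d-1}$ with $\omega(T)=w$. Then $\mathcal I$ is an interval, with
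\begin{equation}
r_k(w)-4\leq\inf\mathcal I\leq r_k(w)+3/2\qquad\text{and}\qquad\sup\mathcal I=a(k)+w.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Theorem \ref{th:converse} and \eqref{eq:gordon} give $\mathcal I\subset[r_k(w)-4,\,a(k)+w]$.

The widths $\omega_N$ of $\{e_1,\ldots,e_N\}$ increase from $0$ to infinity. Choose $N$ with $\omega_N\leq w\leq\omega_{N+1}$. By continuity, some unit vector $y$ on the arc from $e_1$ to $e_{N+1}$ makes the width of $\{e_1,\ldots,e_N,y\}$ equal to $w$. Both $\max_{i\leq N}\|Ge_i\|$ and $\|Gy\|$ have mean at most $r_k(w)+1/2$. By \eqref{eq:half}, their maximum has mean at most $r_k(w)+3/2$.

For large $m$, put $\delta:=w/a(m)$ and $T:=\{(\sqrt{1-\delta^2},\delta y):y\in\mathcal S^{m-1}\}$, which has width $w$. Let $z$ be the first column of $G$, let $G'$ consist of the others, and let $u:=z/\|z\|$. Then
\begin{equation}
\sup_{x\in T}\|Gx\|\geq\sup_{x\in T}u^\top Gx=\sqrt{1-\delta^2}\,\|z\|+\delta\|G'^\top u\|.
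\end{equation}
The right side has mean $\sqrt{1-\delta^2}\,a(k)+w$, which tends to $a(k)+w$ as $m\to\infty$.

Finally, let $T_0$ and $T_1$ be sets of unit vectors of width $w$. For $t\in[0,1]$, the set
\begin{equation}
\big\{\big((1-t)x,\ ty,\ \sqrt{2t(1-t)}\big):x\in T_0,\ y\in T_1\big\}
\end{equation}
consists of unit vectors and has width $w$. Its expected supremum moves continuously from that of $T_0$ to that of $T_1$. So $\mathcal I$ is an interval.
\end{IEEEproof}

Hence the largest ratio between the two sides of \eqref{eq:gordon}, over all sets of unit vectors, is $\kappa+O(k^{-1/2})$. It is approached by $N$ orthonormal vectors with $2\ln N\sim v_*^2k$.

\subsection{Data supports with the same stable dimension}
Fix $v>0$ and let $k\to\infty$. The following convex supports all have diameter $1$ and $s(\mathcal X)/k\to v^2$, so \cite{pk} bounds $\Gamma$ by $1+v+o(1)$ for each of them. Limits of $\Gamma$ are in probability.

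\emph{A ball.} Let $\mathcal X$ be a ball of radius $1/2$ in dimension $d\sim v^2k$. Then $s(\mathcal X)=d$, and $\Gamma$ is the largest singular value of $R$, which tends to $1+v$ \cite{geman}. Also $\bar\Lambda_k\to1+v$, so the upper bound of Theorem \ref{th:factor} is attained.

\emph{A cross-polytope.} Let $\mathcal X=\conv\{\pm e_i/2:i\leq d\}$, with $2\ln d\sim v^2k$. Then $s(\mathcal X)=\E\max_ig_i^2\sim2\ln d$, and $\bar\Lambda_{ck}\to1+v/\sqrt c$ for each fixed $c>0$. By Theorem \ref{th:converse}, $\Gamma=\max_i\|Re_i\|\to r(v)$. Taking $v=v_*$ shows that $\kappa$ cannot be lowered in Theorems \ref{th:domain} and \ref{th:factor}. Taking $v$ small shows that $\bar\Lambda_{2k}$ cannot be replaced by $\bar\Lambda_{ck}$ for any $c<2$, because $r'(0)=1/\sqrt2$.

\emph{A segment and a small ball.} Let $\mathcal X\subset\mathbb R^{m+1}$ be the convex hull of $\pm e_1/2$ and of the centred ball of radius $\delta/2$ in $e_1^\perp$, where $m=k^2$ and $\delta=v/\sqrt k$. Split $g=(g_1,g')$ and $G=(z,G')$ accordingly. Then $s(\mathcal X)=\E\max\{g_1^2,\delta^2\|g'\|^2\}\sim v^2k$. The largest singular value of $G'$ is $(1+o(1))\sqrt m$, so $\Gamma\to\max\{1,v\}$. Likewise,
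\begin{equation}
\bar\Lambda_k=\E\max\big\{1+|g_1|/\sqrt k,\ \delta+\delta\|g'\|/\sqrt k\big\}\to\max\{1,v\}.
\end{equation}
At $v=1$, the estimate through the stable dimension is too large by a factor $2$, the most that the standard lower bound permits. The estimate through $\bar\Lambda_k$ is asymptotically exact.

For $s(\mathcal X)\sim k$, the limits of $\Gamma^2$ in the three examples are $4$, $3.14\ldots$ and $1$.

\section{Conclusions and Future Work}
We found the least distortion that a Gaussian projection can inflict on a set of unit vectors of a given width, up to an absolute additive constant, for all projection dimensions and all widths. Orthonormal sets attain it. For the geometric factor $\Gamma$ in compressive metric learning, a norm-sensitive width can gain a factor of up to $2$ over the stable dimension. Beyond that, at most a factor $1.139\ldots$ remains on any support as $k$ grows, and cross-polytopes realise it.

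We did not optimise the additive term in Theorem \ref{th:comparison}, whose best constant lies between $1/\sqrt{2\pi}$ and $1+2/\sqrt3$. Also, Theorem \ref{th:lipschitz} treats a Mahalanobis norm that is fixed before the projection is drawn. A norm learnt afterwards, with no bound on its singular values, can undo all distortion on a subspace of dimension at most $k$. A lower bound for such norms would therefore need information beyond the width.

\end{document}
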